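# Passive Learning of Event-recording Automata: the Best Computable Approximation Ratio Is Linear in the Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm LEAP of Majumdar, Mukherjee and Raskin turns positive and negative symbolic timed words into a consistent Event-recording Automaton (ERA). It gives no guarantee on how the number of states compares with the minimum. We determine, up to a constant factor, the best such guarantee that any algorithm can give when the constants in the guards are not bounded in advance. Over $k$ events, ratio $k$ is achievable. For every $k\ge 10$, no algorithm achieves a ratio below $\lceil k/9\rceil$, whatever its running time. This holds even if the algorithm may return nondeterministic automata and is compared only with deterministic ones. The proof rests on Lebesgue's covering theorem. When a maximal constant is given in binary, the minimum becomes computable, but deciding whether two states suffice is NEXPTIME-complete over a fixed alphabet.

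## 1 Introduction

A passive learner must explain given examples by an automaton, preferably a small one. For finite words, minimizing the number of states is NP-hard [9], but exhaustive search solves the problem. The same search works for concrete timed words, since a finite sample exhibits only finitely many clock values.

Majumdar, Mukherjee and Raskin [13] proposed learning Event-recording Automata (ERA) [1] from *symbolic* timed words, which are sequences of events with clock constraints. Their algorithm LEAP merges states in polynomial time with an NP oracle, and in their experiments it often returns fewer states than other learners. We ask how close to the minimum number of states any learner from such samples can be guaranteed to come.

**Saving states with new constants.** Suppose that an engineer wants an alarm at the second tick of a clock, and not at the third. She gives the positive word

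$$(\mathsf{tick},x_{\mathsf{tick}}=1)^2\,(\mathsf{alarm},x_{\mathsf{tick}}=0)$$

and, as a negative word, the same scenario with three ticks. One state suffices: take a loop on $\mathsf{tick}$, and a loop on $\mathsf{alarm}$ guarded by $x_{\mathsf{alarm}}=2$. But the constant 2 does not occur in the sample. A one-state automaton with constants at most 1 cannot tell $x_{\mathsf{alarm}}=2$ from $x_{\mathsf{alarm}}=3$, so if it accepts the positive word, it accepts the negative one too. LEAP copies its guards from the sample, and therefore needs more states.

A learner can thus save states by inventing constants. Since a symbolic word may leave delays unbounded, it is not clear where the search for useful constants can stop.

**Context and contributions.** We prove three results for samples over $k$ events. The first two place no bound on the constants of the automata.

First, some algorithm always returns a consistent ERA with at most $k$ times the minimum number of states (Section 3).

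Second, and this is the main result, that guarantee is optimal up to a factor of 9. For every $k\ge 10$, no algorithm achieves a ratio below $\lceil k/9\rceil$, even with an additive constant (Section 4). In particular, no learner can guarantee a number of states that depends only on the number of states of the target. There are samples explained by two-state deterministic automata on which it must use $\Omega(k)$ states.

Third, we consider a maximal constant that is known, as in the completeness theorem of [13]. If constants are written in binary, deciding whether two states suffice is NEXPTIME-complete over a fixed alphabet (Section 5). Each merge of LEAP is checked by a small SMT query, but this question provably has no polynomial-time encoding into SAT or quantifier-free linear real arithmetic.

**Related works.** Pitt and Warmuth [15] showed that, unless P = NP, the smallest DFA consistent with a sample cannot be approximated within any polynomial in polynomial time. See [7] for recent hardness results on restricted samples. Such bounds limit efficient algorithms, whereas our second result limits all algorithms.

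In the timed setting, SMT solvers have been used to infer automata from concrete traces [17]. The active learner of [12] finds a deterministic ERA with the fewest states when the maximal constant is given. Minimizing the clocks of a nondeterministic timed automaton is undecidable [8], by a reduction from universality. That source of hardness is absent here, because inclusion of ERA is decidable.

The closest problem we know is separability. Clemente, Lasota and Piórkowski [4] showed that separability by a deterministic timed automaton with a given number of clocks is decidable, even if its constants are unknown. They do not bound the number of states. The two sides of a sample are always separable by an ERA, and only the number of states is at issue.

Our lower bound adapts three ideas from elsewhere. Playing an unbounded counter against a finite-state separator is familiar from undecidability proofs for regular separability [5]. The linear algebra in Lemma 8 is in the spirit of work on promise equations over groups [11]. Covering theorems have been used to bound list sizes in replicable learning [3, 6].

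## 2 Preliminaries

**Timed words and guards.** Let $\Sigma$ be an alphabet of $k$ events, with a clock $x_\sigma$ for each $\sigma\in\Sigma$. A *timed word* is a sequence $(\sigma_1,t_1)\cdots(\sigma_n,t_n)$ with real timestamps $0=t_0\le t_1\le\dots\le t_n$. At position $i$, the clock $x_\sigma$ has value $t_i-t_j$, where $j$ is the last position before $i$ that carries $\sigma$, or $j=0$ if there is none. We say that $x_\sigma$ was last *reset* at $j$.

A *guard* is a conjunction of constraints $x\in I$, where $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. For an integer $K\ge1$, it is a *$K$-guard* if its finite endpoints are at most $K$. The *$K$-elementary intervals* are $\{0\},(0,1),\{1\},\dots,\{K\},(K,\infty)$. A *$K$-simple constraint* puts every clock in one of them. Each $K$-guard is a disjoint union of $K$-simple constraints.

**Event-recording Automata.** An ERA has finitely many states, an initial state, a set of final states, and finitely many transitions $(q,\sigma,g,q')$ with $g$ a guard. It accepts a timed word if some path from the initial state to a final state reads its events, with each guard satisfied by the clock values at that position. It is a *$K$-ERA* if all its guards are $K$-guards. It is *deterministic* (a DERA) if distinct transitions with the same source and event have disjoint guards. Every $K$-ERA is equivalent to a $K$-DERA [1].

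**Samples.** A *symbolic timed word* is a sequence $(\sigma_1,g_1)\cdots(\sigma_n,g_n)$ of events and guards. Its *instances* are the timed words with these events that satisfy $g_i$ at each position $i$. A *sample* $S=(S_+,S_-)$ consists of two finite sets of symbolic timed words, such that no positive word shares an instance with a negative word. An ERA is *consistent* with $S$ if it accepts all instances of $S_+$ and no instance of $S_-$. The prefix tree of $S_+$ is always consistent.

We write $\mathrm{opt}(S)$ for the least number of states of a consistent ERA. We write $\mathrm{opt}_K(S)$ for the same minimum over $K$-ERA, with value $\infty$ if there is none. The minima over deterministic automata are $\mathrm{dopt}(S)$ and $\mathrm{dopt}_K(S)$.

**Lemma 1.** *Given $S$, $K$ and $n$, with numbers in binary, deciding whether $\mathrm{opt}_K(S)\le n$ is in NEXPTIME. The same holds for $\mathrm{dopt}_K$.*

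*Proof.* Guess an automaton with at most $n$ states whose guards are $K$-simple. It has exponential size. Let $K'$ be the maximum of $K$ and the constants of $S$, and split every word of $S$ into its exponentially many words with $K'$-simple guards. Whether such a word has an instance is a system of difference constraints on the timestamps. If it has one, all its instances have the same runs, so acceptance can be checked as for a finite automaton. ∎

## 3 An approximation algorithm

Let $K\ge1$ bound the constants of $S$, and let $\ell\ge1$ bound the length of its words. The algorithm enumerates the ERA with $\ell K$-simple guards by increasing number of states, and returns the first one consistent with $S$. Consistency is checked as in Lemma 1. The output has $\mathrm{opt}_{\ell K}(S)$ states. The deterministic version enumerates only DERA.

**Theorem 2.** *For every sample $S$ over $k$ events, $\mathrm{opt}_{\ell K}(S)\le k\cdot\mathrm{opt}(S)$ and $\mathrm{dopt}_{\ell K}(S)\le k\cdot\mathrm{dopt}(S)$.*

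*Proof.* Let $A$ be a $C$-ERA consistent with $S$, with state set $Q$. We may assume $C\ge\ell K$. We simulate $A$ on words whose long delays have been stretched beyond $C$.

In a timed word $w$, call a delay $t_i-t_{i-1}$ *long* if it exceeds $K$. Let $\hat w$ be obtained by adding $C$ to every long delay. At a given position, call a clock *old* if a long delay has occurred since its last reset, and *young* otherwise. A young clock has the same value in $w$ and $\hat w$. An old clock exceeds $K$ in $w$ and exceeds $C$ in $\hat w$. Hence $w$ and $\hat w$ are instances of the same words of $S$.

It therefore suffices to build an $\ell K$-ERA $B$ with $k|Q|$ states that accepts a word $w$ of length at most $\ell$ exactly when $A$ accepts $\hat w$. At each position of such a word, two facts hold.

1. The delay that has just elapsed is the least clock value.
2. Every young clock is at most $\ell K$, and every old clock exceeds every young clock by more than $K$. So old clocks lie in strictly higher $\ell K$-elementary intervals than young ones.

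The young clocks can thus be identified from their number. The states of $B$ are the pairs $(q,j)\in Q\times\{1,\dots,k\}$, where $j$ counts the young clocks just after the last event. The initial state is $(q_{\mathrm{init}},k)$, and $(q,j)$ is final if $q$ is.

For a number $j$ and an $\ell K$-simple constraint $r$, define a set of clocks $Y$. If $r$ puts all clocks above $K$, then $Y=\emptyset$. Otherwise $Y$ consists of the $j$ clocks with the lowest intervals in $r$, with ties broken in a fixed way. Let $v_{r,j}$ give each clock of $Y$ a fixed point of its interval, and every other clock the value $C+1$. For each transition $(q,\sigma,g,q')$ of $A$ with $v_{r,j}\models g$, give $B$ the transition

$$\big((q,j),\ \sigma,\ r,\ (q',\,|Y\cup\{x_\sigma\}|)\big).$$

By the two facts and induction on the position, $Y$ is the set of young clocks and $j$ is updated correctly. So $v_{r,j}$ satisfies the same $C$-guards as the clock values of $\hat w$ at that position. The runs of $B$ on $w$ therefore correspond to the runs of $A$ on $\hat w$. If $A$ is deterministic, so is $B$. ∎

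## 4 Optimality of the linear ratio

**Theorem 3.** *Fix an alphabet of $k\ge10$ events and reals $1\le\rho<\lceil k/9\rceil$ and $c\ge0$. No algorithm returns, for every sample $S$ over this alphabet, a consistent ERA with at most $\rho\cdot\mathrm{dopt}(S)+c$ states.*

Since $\mathrm{opt}\le\mathrm{dopt}$, the theorem matches both halves of Theorem 2. It follows from a gap reduction from the halting problem for two-counter machines started with empty counters, which is undecidable [14].

**Proposition 4.** *Let $d\ge1$, let $p$ be a prime, and let $|\Sigma|\ge9d+1$. From a two-counter machine $M$ one can compute a sample $S$ over $\Sigma$ such that:*

1. *if $M$ halts, then $\mathrm{dopt}(S)\le p$;*
2. *for every $K\ge1$, if $M$ performs at least $K$ steps, then $\mathrm{opt}_K(S)\ge p(d+1)$.*

The sample asks for a weighted count of letters modulo $p$. The automaton may choose the weights by looking at its clocks, which store configurations of $M$. The weights must agree on consecutive configurations, and must differ between the initial configuration and certain *dead* points. If $M$ halts, these requirements are compatible.

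If $M$ runs for long enough, the automaton confuses a late configuration with a dead point. Somewhere on the way it must then maintain two choices of weights at once. With $d$ independent copies of $M$, a covering argument yields one clock valuation at which it maintains $d+1$ choices.

### 4.1 Storing data in clocks

We split $\Sigma$ into a set $\Delta$ of *storage events* and a set $\Gamma$ of *control events*, with a distinguished $f_0\in\Gamma$. Let $\iota$ be the concatenation of the words $f^p$ for $f\in\Gamma$, beginning with $f_0^p$.

From now on, $\nu$ denotes a valuation of the storage clocks. For $u\in\Sigma^*$, a *$(\nu,u)$-word* is a timed word of the following form. First each storage event occurs once, in some order. Then all letters of $\iota u$ occur at a single instant, and the storage clocks have the values $\nu$ when $\iota$ begins. Such words exist for all $\nu$ and $u$.

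A *zone* is a set of valuations $\nu$ defined by a conjunction of constraints $x\in I$ and $x-x'\in I$, where the intervals have integer or infinite endpoints.

**Lemma 5.** *For a zone $Z$ and a word $u$, one can compute a set $W(Z,u)$ of at most $|\Delta|!$ symbolic timed words whose instances are exactly the $(\nu,u)$-words with $\nu\in Z$.*

*Proof.* Fix an order of the storage events. If $\sigma$ precedes $\sigma'$, then $\nu(x_\sigma)-\nu(x_{\sigma'})$ is the value of $x_\sigma$ when $\sigma'$ occurs. So each difference constraint of $Z$ becomes part of the guard of the later of its two events. Discard the order if some guard is unsatisfiable. Put the constraints on single clocks in the guard of the first $f_0$, and guard every later letter by $x_{f_0}=0$. ∎

After $\iota$, all control clocks are zero, and they stay zero throughout $u$. A control event in $u$ therefore changes no clock value, while a storage event sets its own clock to zero.

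For an ERA $A$, let $A[\nu]$ be the $\Gamma$-labelled graph of the transitions that are enabled when the storage clocks equal $\nu$ and the control clocks are zero. On a stretch of control events in $u$, a run of $A$ is just a walk in $A[\nu]$, where $\nu$ is the current valuation.

### 4.2 The sample

**Configurations.** Number the instructions of $M$ from $1$ to $h$, where $1$ is initial and $h$ is the only halting instruction. Every other instruction either increments a counter, or tests a counter for zero and decrements it if it is positive. It then jumps to a specified instruction.

A *point* is a tuple $y\in\mathbb R_{\ge0}^4$, and its *label* is $y_4-y_3$. If after $s$ steps $M$ is at instruction $j$ with counters $\alpha$ and $\beta$, we put

$$c_s=(\alpha,\beta,s,s+j).$$

Thus $c_0=(0,0,0,1)$. A point is *dead* if its label is $h+1$.

We define a partial function $\mathrm{next}$ on points. It is defined at $y$ if the label of $y$ is some $j\in\{1,\dots,h-1\}$ and, when instruction $j$ is a test, the tested coordinate is $0$ or at least $1$. It updates the first two coordinates as the instruction prescribes, adds $1$ to $y_3$, and adds $1+j'-j$ to $y_4$, where $j'$ is the next instruction. So $\mathrm{next}(c_s)=c_{s+1}$.

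An *edge* is a pair of points of one of three overlapping *types*:

- *start*: the pair $(c_0,c_0)$;
- *dead*: a pair $(y,y)$ with $y$ dead;
- *plain*: a pair $(y,y)$ or $(y,\mathrm{next}(y))$.

The edges of each type form a finite union of zones in $\mathbb R_{\ge0}^8$.

**Events.** There are $8d$ storage events, grouped into $d$ *blocks*. Each block has a left and a right *register* of four clocks, so it can hold an edge. An *erasure* is the word that lists the four events of one register in a fixed order. It replaces the point in that register by $\mathbf 0$. All remaining events are control events, and we name $d+1$ of them $f_0,\dots,f_d$.

For $\theta\in\{\text{start},\text{dead},\text{plain}\}^d$, let $Z_\theta$ be the set of valuations in which every block $i$ holds an edge of type $\theta_i$. This is a finite union of zones. The *weights allowed by $\theta$* form the nonempty affine space

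$$V_\theta=\{a\in\mathbb F_p^{\Gamma}:\ a_{f_0}=1,\quad a_{f_i}=1\text{ if }\theta_i=\text{start},\quad a_{f_i}=0\text{ if }\theta_i=\text{dead}\}.$$

**Words.** For $u\in\Sigma^*$, let $\#(u)\in\mathbb F_p^\Gamma$ count the control events of $u$ modulo $p$. Fix a word $\gamma\in\Gamma^*$ with $\#(\gamma)=0$ such that every vector of $\mathbb F_p^\Gamma$ is the count of some prefix of $\gamma$. Put

$$m=p(d+1),\qquad N=m|\gamma|+m\,p^{|\Gamma|}.$$

A *schedule* is a word $u=u_0z_1u_1\cdots z_du_d$, where each $u_j\in\Gamma^*$ has length at most $N$, and $z_1,\dots,z_d$ are erasures, one from each block, with the blocks in any order.

For every $\theta$, every zone $Z$ in a fixed decomposition of $Z_\theta$, and every schedule $u$, we put $W(Z,u)$

- in $S_+$ if $\#(u)=0$;
- in $S_-$ if $\langle a,\#(u)\rangle\ne0$ for all $a\in V_\theta$.

Positive and negative words have different sequences of events, so $S$ is a sample. It is computable from $M$, $p$, $d$ and $\Sigma$.

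### 4.3 Halting machines

**Lemma 6.** *If $M$ halts, then some DERA with $p$ states is consistent with $S$.*

*Proof.* Suppose that $M$ halts after $s$ steps. Let $U$ be the set of points $y$ with $\mathrm{next}^i(y)=c_s$ for some $i\ge0$.

Each application of $\mathrm{next}$ increases the third coordinate by one, so $i\le s$. Each also adds one of finitely many integer vectors. Hence $U$ is a finite set of integer points. It contains $c_0$. Its points have labels in $\{1,\dots,h\}$, so it contains neither $\mathbf 0$ nor a dead point. Since $\mathrm{next}(c_s)$ is undefined, the two points of an edge are either both in $U$ or both outside it.

The automaton has state set $\mathbb F_p$, with $0$ as its initial and only final state. Storage events leave the state unchanged, and a control event $f$ adds a weight $a_f$. We set $a_{f_0}=1$. For $1\le i\le d$, we set $a_{f_i}=1$ if some register of block $i$ currently holds a point of $U$. In all other cases the weight is $0$. Since $U$ is a finite set of integer points, these rules can be written with simple constraints, and the automaton is deterministic.

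Consider a $(\nu,u)$-word with $\nu\in Z_\theta$ and $u$ a schedule. The state after $\iota$ is $0$, and the vector $a$ at that moment belongs to $V_\theta$. Erasing one register of a block does not change $a$. So the run ends in $\langle a,\#(u)\rangle$, which is zero for positive words and nonzero for negative ones. ∎

### 4.4 The weights maintained by an automaton

Let $A$ be any ERA consistent with $S$ that has $n<m$ states. For a valuation $\nu$ and a state $q$, define

$$H(\nu,q)=\{\#(u): u\text{ labels a closed walk at }q\text{ in }A[\nu]\}.$$

This set contains $0$ and is closed under addition, so it is a subspace of $\mathbb F_p^\Gamma$. Call $q$ *saturated* at $\nu$ if some closed walk at $q$ in $A[\nu]$ is labelled by $\gamma^j$ with $j\ge1$. The *list* of $\nu$ is

$$\Lambda(\nu)=\{a\in\mathbb F_p^\Gamma:\ a_{f_0}=1\text{ and }a\perp H(\nu,q)\text{ for some }q\text{ saturated at }\nu\}.$$

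It depends only on the graph $A[\nu]$. We show that lists are short, and that they intersect along every sequence of erasures.

**Lemma 7.** *For every $\nu$, we have $|\Lambda(\nu)|\le n/p$.*

*Proof.* The space $H(\nu,q)$ is constant on each strongly connected component of $A[\nu]$. Indeed, let $u$ lead from $q$ to $q'$, let $u'$ lead back, and let $z$ label a closed walk at $q'$. Then $\#(z)=\#(uzu')-\#(uu')\in H(\nu,q)$.

Let $Q'$ be a component with a saturated state $q$, and put $H=H(\nu,q)$. Fix a closed walk at $q$ labelled by $\gamma^j$. For each vector $b$, choose a prefix of this walk with count $b$, and let $q_b\in Q'$ be its last state.

Suppose that $q_b=q_{b'}$. The prefix for $b$, followed by the part of the walk after the prefix for $b'$, is a closed walk at $q$ with count $b-b'$. So $b-b'\in H$. It follows that $H$ has at most $|Q'|$ cosets, that is, $|H^\perp|\le|Q'|$.

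The number of vectors of $H^\perp$ with $a_{f_0}=1$ is either $0$ or $|H^\perp|/p$. Summing over the components gives the bound. ∎

**Lemma 8.** *Let $\nu_0\in Z_\theta$, and let $z_1,\dots,z_d$ be erasures, one from each block. Let $\nu_j$ be obtained from $\nu_0$ by applying $z_1,\dots,z_j$. Then*

$$V_\theta\cap\Lambda(\nu_0)\cap\dots\cap\Lambda(\nu_d)\ne\emptyset.$$

*Proof.* The schedule $u=\gamma^mz_1\gamma^m\cdots z_d\gamma^m$ has count $0$. Fix a $(\nu_0,u)$-word and an accepting run of $A$ on it. For $0\le j\le d$, the run on the corresponding factor $\gamma^m$ is a walk in $A[\nu_j]$. Two of the $m+1$ states that it visits after multiples of $\gamma$ coincide, so it passes through a state $q_j$ saturated at $\nu_j$. Put

$$H=H(\nu_0,q_0)+\dots+H(\nu_d,q_d).$$

Take any $b=b_0+\dots+b_d\in H$ with $b_j\in H(\nu_j,q_j)$. A shortest closed walk at $q_j$ with count $b_j$ has length less than $np^{|\Gamma|}$, since it is a shortest path in the product of $A[\nu_j]$ with $\mathbb F_p^\Gamma$. Insert these $d+1$ closed walks into the run. This changes no clock value, so $A$ accepts a $(\nu_0,u')$-word, where $u'$ is a schedule with $\#(u')=b$. That word is not an instance of a negative word. Hence

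$$\text{for every }b\in H\text{ there is }a\in V_\theta\text{ with }\langle a,b\rangle=0.\tag{1}$$

The space $V_\theta$ is defined by equations $a_f=\beta_f$ for $f$ in some set $J\subseteq\Gamma$. Suppose that these equations, together with the equations $\langle a,b\rangle=0$ for $b\in H$, have no solution. Then some linear combination of them reads $0=1$. This gives a vector $b\in H$ supported on $J$ with $\sum_{f\in J}b_f\beta_f=1$. But then $\langle a,b\rangle=1$ for all $a\in V_\theta$, contradicting (1).

So some $a\in V_\theta$ is orthogonal to $H$, and this $a$ belongs to every $\Lambda(\nu_j)$. ∎

### 4.5 Long computations

We use the following classical result.

**Theorem 9 (Lebesgue; see [10, Chapter IV]).** *Suppose that a $d$-dimensional cube is the union of finitely many closed sets, none of which meets two opposite facets. Then some $d+1$ of these sets have a common point.*

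**Lemma 10.** *If $M$ performs at least $K\ge1$ steps, then every $K$-ERA consistent with $S$ has at least $p(d+1)$ states.*

*Proof.* Suppose that $A$ is a consistent $K$-ERA with $n<m$ states, so that Lemmas 7 and 8 apply.

**A path of edges.** Define contents of a block by

$$P_{2j}=(\mathbf 0,c_j),\qquad P_{2j+1}=(c_j,\mathbf 0),\qquad E_{2j}=(c_j,c_j)\qquad(0\le j\le K),$$

$$E_{2j+1}=(c_j,c_{j+1})\qquad(0\le j<K).$$

For every $0\le t\le2K$, the two erasures turn the edge $E_t$ into $P_t$ and $P_{t+1}$. Each $E_t$ is plain, and $E_0$ is also the start edge.

Let $c^*$ be $c_K$ with its last coordinate replaced by $K+h+1$. This point is dead. The last coordinates of $c_K$ and $c^*$ both exceed $K$, and their other coordinates agree. So replacing $c_K$ by $c^*$ in any register changes neither $A[\nu]$ nor $\Lambda(\nu)$. When applying Lemma 8, we may therefore treat $E_{2K}$ as the dead edge $(c^*,c^*)$.

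**A cube of valuations.** Divide the cube $B=[0,2K+1]^d$ into unit cubes. A *cell* is a face of one of them, that is, a product of $d$ factors of the form $\{t\}$ or $[t,t+1]$. To a cell $\varphi$ associate the valuation $\nu_\varphi$ in which block $i$ holds $P_t$ if the $i$-th factor is $\{t\}$, and $E_t$ if it is $[t,t+1]$.

A *flag* is a chain of cells $\varphi_0\supset\varphi_1\supset\dots\supset\varphi_d$ with $\dim\varphi_j=d-j$. Each step of a flag replaces one interval by an endpoint, and so erases one register of a new block. Let $\theta_i$ be *start* if the $i$-th factor of $\varphi_0$ is $[0,1]$, *dead* if it is $[2K,2K+1]$, and *plain* otherwise. By Lemma 8, we can assign to the flag a vector

$$a\in V_\theta\cap\Lambda(\nu_{\varphi_0})\cap\dots\cap\Lambda(\nu_{\varphi_d}).$$

**A closed cover.** The barycentres of the cells of a flag span a closed $d$-simplex contained in $\varphi_0$. These are the maximal simplices of the barycentric subdivision of the cell complex. They cover $B$, and any of them that have a common point have a common vertex. Let $D_a$ be the union of the simplices whose flags were assigned $a$.

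If $D_a$ meets the facet of $B$ where coordinate $i$ is $0$, then $a$ was assigned to a flag with $\theta_i=\text{start}$. So $a_{f_i}=1$. If $D_a$ meets the opposite facet, then likewise $a_{f_i}=0$. Hence no $D_a$ meets two opposite facets.

By Theorem 9, there are $d+1$ flags with distinct vectors whose simplices have a common point. These simplices share a vertex, which is the barycentre of a cell $\varphi$ belonging to all $d+1$ flags. All $d+1$ vectors then lie in $\Lambda(\nu_\varphi)$. Lemma 7 gives $n\ge p(d+1)=m$, a contradiction. ∎

Lemmas 6 and 10 establish Proposition 4.

*Proof of Theorem 3.* Put $d=\lceil k/9\rceil-1$, so that $d\ge1$ and $9d+1\le k$. As $\rho<d+1$, there is a prime $p$ with $\rho p+c<p(d+1)$. Given $M$, run the supposed algorithm on the sample of Proposition 4. If $M$ halts, the output has at most $\rho p+c$ states. Otherwise it has at least $p(d+1)$ states, whatever its constants. This decides the halting problem. ∎

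Splitting the words of a sample into words with simple guards, and dropping those without instances, does not change the set of consistent automata. So Theorem 3 also holds for samples of satisfiable *region words*, on which LEAP runs in polynomial time [13].

The construction also shows that the loss in Theorem 2 cannot be removed by searching among larger constants.

**Corollary 11.** *Let $k\ge10$, and let $F$ be a computable function from samples to positive integers. Some sample $S$ over $k$ events is consistent with a two-state DERA, while $\mathrm{opt}_{F(S)}(S)\ge2\lceil k/9\rceil$.*

*Proof.* Otherwise, take $p=2$ and $d=\lceil k/9\rceil-1$ in Proposition 4. Then $M$ would halt exactly when $\mathrm{opt}_{F(S)}(S)<2(d+1)$, which is decidable by Lemma 1. ∎

## 5 Complexity for a known maximal constant

When $K$ is given, the minimum is computable. We show that the bound of Lemma 1 is tight already for two states.

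**Theorem 12.** *There is an alphabet over which the following problem is NEXPTIME-complete: given $K$ and a sample $S$ with constants at most $K$, all in binary, decide whether $\mathrm{opt}_K(S)\le2$. The same holds for $\mathrm{dopt}_K$.*

*Proof.* Membership is Lemma 1. For hardness we reduce from torus tiling [2, Section 6.1]. There are a fixed finite set $T$ and relations $\mathrm{Hor},\mathrm{Ver}\subseteq T^2$ for which the following problem is NEXPTIME-hard. The input is $K\ge2$ in binary and tiles $t_0,\dots,t_{s-1}$ with $s\le K$. The question is whether some $\tau:\mathbb Z_K^2\to T$ satisfies $\tau(i,0)=t_i$ for $i<s$ and, for all $i,j$,

$$(\tau(i,j),\tau(i+1,j))\in\mathrm{Hor},\qquad(\tau(i,j),\tau(i,j+1))\in\mathrm{Ver}.$$

**The sample.** We use Section 4.1 with $p=2$. The storage clocks form a left and a right register of two clocks each, with erasures $z_L$ and $z_R$. The control events are $f_0$ and, for each $t\in T$, three events $l_t,r_t,e_t$.

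A *requirement* is a pair $(Z,R)$, where $R\subseteq T^2$ and $Z$ is a zone of register contents $(y,y')\in[0,K)^2\times[0,K)^2$. We use the following requirements:

- $y'=y$, with $R$ the equality relation;
- $y'-y=(1,0)$ and $y'-y=(1-K,0)$, each with $R=\mathrm{Hor}$;
- $y'-y=(0,1)$ and $y'-y=(0,1-K)$, each with $R=\mathrm{Ver}$;
- $y=y'=(i,0)$, with $R=\{(t_i,t_i)\}$, for each $i<s$.

Call the following words *neutral*, where $t$ ranges over $T$ and products follow a fixed order:

$$\varepsilon,\quad z_L,\quad z_R,\quad l_tl_t,\quad r_tr_t,\quad l_tz_Rl_t,\quad r_tz_Lr_t,\quad f_0\prod_{t\in T}l_t,\quad f_0\prod_{t\in T}r_t.$$

For each requirement $(Z,R)$, the sample contains:

1. $W(Z,f_0^{\,i}uf_0^{\,i+j})$ for all neutral $u$, $i\in\{0,1\}$ and $j\in\{0,1,2,3\}$, as positive words if $j$ is even and negative words if $j$ is odd;
2. $W(Z,f_0e_tl_t)$ as positive words, for all $t\in T$;
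3. $W(Z,r_{t'}e_tf_0)$ as negative words, for all $(t,t')\notin R$.

No sequence of events receives both labels. In item 1, deleting the letters $f_0$ identifies $u$, and their number then gives the parity of $j$. Items 2 and 3 are the only ones with some $e_t$ after $\iota$, and they differ in the first letter after $\iota$. The sample is computable in polynomial time, and its constants are at most $K$.

**From a tiling to a $K$-DERA.** Given a tiling $\tau$, take states $0$ and $1$, with $0$ as the initial and only final state. Storage events leave the state unchanged, and $f_0$ swaps the two states.

The event $l_t$ swaps the states if the left register holds some $y\in[0,K)^2$ with $\tau(\lfloor y\rfloor)=t$, and is the identity otherwise. The event $r_t$ does the same for the right register. The event $e_t$ is the identity when $l_t$ swaps, and otherwise sends both states to $0$. These rules can be written with $K$-simple constraints.

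Consider $(y,y')\in Z$ for a requirement $(Z,R)$. The state after $\iota$ is $0$, and every neutral word acts as the identity. So item 1 is respected. The word $f_0e_tl_t$ leads to $0$ whether or not $l_t$ swaps, which gives item 2. Finally, $(\tau(\lfloor y\rfloor),\tau(\lfloor y'\rfloor))\in R$. So for $(t,t')\notin R$, the events $l_t$ and $r_{t'}$ do not both swap, and $r_{t'}e_tf_0$ leads to $1$. This gives item 3.

**From an ERA to a tiling.** Let $A$ be any consistent ERA with at most two states. Fix a requirement $(Z,R)$, a valuation $\nu=(y,y')\in Z$ and a $(\nu,\varepsilon)$-word. Let $X(u)$ be the set of states reached after this word followed by $u$ at the same instant.

Suppose that $X(uf_0^{\,j})$ contains a final state for $j=0,2$ and not for $j=1,3$. Then $X(uf_0)$ is nonempty and has no final state. So $A$ has exactly one final state, called $0$, and one other state, called $1$, and $X(uf_0)=\{1\}$. Since $0\in X(uf_0^2)$, the event $f_0$ can lead from $1$ to $0$. Hence neither $X(u)$ nor $X(uf_0^2)$ contains $1$. We conclude that $X(u)=\{0\}$, and that $f_0$ acts as the swap at the valuation reached after $u$.

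By item 1, this applies to $u$ and to $f_0uf_0$ for every neutral $u$. Taking $u=\varepsilon$ gives $X(\varepsilon)=\{0\}$ and $X(f_0)=\{1\}$. For any neutral $u$, we get $X(u)=\{0\}$ and $X(f_0u)=\{1\}$. So every neutral word, read from $\nu$, induces the identity relation on states.

A relation whose square is the identity is a permutation. Thus $l_t$ is the identity or the swap in $A[\nu]$. Since $z_R$ and $l_tz_Rl_t$ are neutral, $l_t$ is the same permutation in $A[(y,\mathbf 0)]$. The symmetric statement holds for $r_t$. Define

$$T_L(y)=\{t: l_t\text{ is the swap in }A[(y,\mathbf 0)]\},\qquad T_R(y')=\{t: r_t\text{ is the swap in }A[(\mathbf 0,y')]\}.$$

These sets depend only on $y$ and on $y'$, respectively. By the last two neutral words, both have odd size, so they are nonempty.

Let $t\in T_L(y)$ and $t'\in T_R(y')$. Item 2 forces an $e_t$-transition from $1$ to $1$ in $A[\nu]$. Then $r_{t'}e_tf_0$ has the accepting run $0,1,1,0$, and item 3 gives $(t,t')\in R$. Hence

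$$T_L(y)\times T_R(y')\subseteq R.$$

By the first requirement, $T_L(y)=T_R(y)$ is a singleton $\{\tau(y)\}$ for each $y\in\{0,\dots,K-1\}^2$. The other requirements say that $\tau$ is a tiling with the prescribed first tiles. ∎

Since NP ≠ NEXPTIME [16], the problem of Theorem 12 has no polynomial-time many-one reduction to any problem in NP. This includes SAT and quantifier-free linear real arithmetic. Nor can $\mathrm{opt}_K$ be computed with the resources of LEAP, unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{NEXPTIME}$.

## 6 Discussion and future works

With unrestricted constants, the best computable approximation ratio for the number of states is $\Theta(k)$ over $k$ events. The upper bound pays a factor of $k$ to remember how many clocks were reset since the last long delay. The lower bound shows that a loss of this order is forced on every learner. Both bounds concern the number of states, which is the size measure reported in [12, 13]. The small automata in our reductions may have very many transitions. If size is instead measured in bits, a smallest consistent automaton can be found by enumeration.

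**Open questions.** The exact threshold lies between $\lceil k/9\rceil$ and $k$, and we have not determined it. Theorem 2 gives exact minimization for one event, and our lower bound does not cover alphabets of two to nine events. For a known maximal constant, it would be useful to know which ratios can be achieved in polynomial time with an NP oracle.
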